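# Local Transformability of Polynomial Systems for Parameter Estimation–Based Observers: Decidable for a Constant Matrix, Undecidable for State-Affine Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation–based observers require a map $z=\phi(x,y)$, left invertible in the unmeasured state $x$, such that $\dot z=A(y,u)z+h(y,u)$ for all input values. The dimension of $z$ is free. We settle whether the existence of such a map on some open set can be tested, for input-affine polynomial systems with rational coefficients. If $A$ must be constant, we give a necessary and sufficient algebraic condition and an algorithm that checks it. If $A$ may depend on $(y,u)$, no algorithm exists, even for uniformly observable multi-output systems of a fixed dimension. The classical problem of immersion into state-affine form up to input–output injection is therefore undecidable, locally and globally, and the required dimension has no computable bound. Finally, every mechanical system with configuration space $\mathbb R^2$ and measured position is shown to admit a global map of this kind with three components.

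## 1. Introduction

The parameter estimation–based observer (PEBO) of Ortega, Bobtsov, Pyrkin and Aranovskiy [1] replaces the observation of a state by the estimation of a constant vector. It applies when a partial differential equation (PDE) has a left invertible solution $z=\phi(x,y)$, which yields $\dot z=h(y,u)$. The target form was later enlarged to $\dot z=Az+h(y,u)$ in [2], and to the state-affine form $\dot z=A(y,u)z+h(y,u)$ in the generalized PEBO of [3]. The authors of [1] asked under which conditions the change of coordinates exists, when it gives a linear regression, and which other physical systems admit it. The existence question is described as largely open in [4].

The main difficulty is that the dimension of $z$ is unknown. Geometric conditions are available for changes of coordinates that preserve the dimension [5, 6]. Immersions into linear observer form are studied in [7, 8], and procedures for constructing state-affine structures are proposed in [9, 10]. Without output injection there are criteria in terms of the observation space [11] and of the Lie algebra of the system [12]. The existence theorems of [4, 13] use a different map $\phi$ for each input signal, whereas [1, 3] ask for one map valid for all inputs.

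In this paper we study the local problem for polynomial systems. For a constant matrix $A$, of unknown size and spectrum, it has a complete algorithmic solution. For the state-affine form it has none. From any Diophantine equation we build a uniformly observable system. If the equation is solvable, the system has a global polynomial immersion and a linear regression. Otherwise the PDE has no left invertible solution, of any dimension, on any open set. We also show that the state-affine class contains all mechanical systems on $\mathbb R^2$, a case in which [1] covers only special inertia matrices.

Section 2 formulates the problem and gives the main results, which are discussed in Section 3. Section 4 contains the construction behind the undecidability result. Mechanical systems are treated in Section 5, and Section 6 concludes.

## 2. Problem Formulation and Main Results

### 2.1 The transformability problem

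Consider the system
$$
\operatorname{col}(\dot x,\dot y)=f_0(x,y)+\sum_{j=1}^m u_jf_j(x,y),\tag{1}
$$
where $x\in\mathbb R^{n_x}$, $n_x\ge1$, is unmeasured, $y\in\mathbb R^{n_y}$ is measured and $u\in\mathbb R^m$ is known. We call (1) *polynomial* if the entries of $f_0,\dots,f_m$ belong to $\mathbb Q[x,y]$. Vector fields are identified with first-order differential operators, and $\mathbb N$ contains $0$.

**Assumption 1.** There exist a nonempty open box $\mathcal B=\mathcal B_x\times\mathcal B_y$, an integer $n_z$ and smooth mappings $\phi:\mathcal B\to\mathbb R^{n_z}$, $A(y,u)$ and $h(y,u)$ such that:

(i) $\phi(\cdot,y)$ is injective for every $y\in\mathcal B_y$;

(ii) on $\mathcal B$, for all $u\in\mathbb R^m$,
$$
f_0\phi+\sum_{j=1}^mu_j\,f_j\phi=A(y,u)\phi+h(y,u).\tag{2}
$$

The assumption holds *globally* if $\mathcal B$ is the whole space. The condition in [1] is the global one with $A=0$.

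We recall its use from [1, 3]. The dynamic extension $\dot\chi=A\chi+h$, $\dot\Phi=A\Phi$, $\Phi(0)=I_{n_z}$, gives
$$
\phi(x,y)=\chi+\Phi\theta\tag{3}
$$
with $\theta$ constant, as long as the state stays in $\mathcal B$. By (i), it remains to estimate $\theta$.

### 2.2 Case of a constant matrix

Let $\mathbb K=\mathbb Q(x,y)$, and let $\mathcal D$ be the ring of linear differential operators in $(x,y)$ with coefficients in $\mathbb K$. Adjoin an indeterminate $\tau$ that commutes with $\mathcal D$. Let $\mathcal I$ be the left ideal of $\mathcal D[\tau]$ generated by
$$
\partial_{x_a}\circ(f_0-\tau),\qquad \partial_{x_a}\circ f_j,\qquad 1\le a\le n_x,\quad 1\le j\le m.
$$
Let $\mathcal V$ be the $\mathbb K$-span of the $\partial_{x_a}$. Call $g\in\mathbb Q[x,y,\tau]$ *primitive* if its coefficients as a polynomial in $(x,y)$ have no common factor in $\mathbb Q[\tau]$. Equivalently, $g(\cdot,\cdot,\lambda)\not\equiv0$ for every $\lambda\in\mathbb C$.

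**Proposition 1.** For a polynomial system (1) the following are equivalent.

(a) Assumption 1 holds with a constant matrix $A$.

(b) $\mathcal V\cap(\mathcal I+p\,\mathcal D[\tau])=\{0\}$ for some monic $p\in\mathbb Q[\tau]$.

(c) $gv\notin\mathcal I$ for every primitive $g$ and every nonzero $v\in\mathcal V$.

Under (b), one can take $A$ block diagonal with $n_x$ copies of the companion matrix of $p$, and $\phi$ analytic near any point outside a proper algebraic set. Assumption 1 holds with $A=0$ if and only if (b) holds with $p=\tau$.

The proof uses three standard facts.

- **(T1)** If $S$ is a finitely generated commutative algebra over a Noetherian domain $R$, then $S[1/\gamma]$ is free over $R[1/\gamma]$ for some $0\ne\gamma\in R$ [14, Theorem 14.4].
- **(T2)** Given a linear homogeneous PDE system over $\mathbb K$, one can select a set of *parametric* derivatives of the unknowns that form a $\mathbb K$-basis modulo the differential consequences of the system. At any point outside a proper algebraic set, any values of the parametric derivatives, finitely many of them nonzero, are attained by a local analytic solution. This is the Riquier–Janet theorem [15, 16].
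- **(T3)** $\mathcal D[\tau]$ is left Noetherian. Gröbner bases give a computable $\mathbb K$-linear normal form modulo any left ideal with given generators [17].

**Proof.** *(a) implies (c).* Let $\tau$ act on vector functions as multiplication by $A$. Differentiating (2) in $x$ shows that $\mathcal I$ annihilates $\phi$ away from poles. If $gv\in\mathcal I$, then $g(x,y,A)\,v\phi=0$. The determinant of $g(x,y,A)$ is the product of the $g(x,y,\lambda)$ over the eigenvalues $\lambda$ of $A$, so it is a nonzero polynomial. Hence $v\phi=0$ on a dense open subset of $\mathcal B$. If $v\neq0$, then $\phi$ is constant along a nontrivial integral curve of $v$, on which $y$ is constant. This contradicts (i).

When $A=0$ the ideal $\mathcal I+\tau\mathcal D[\tau]$ annihilates $\phi$, and the same argument gives (b) with $p=\tau$.

*(c) implies (b).* The spaces $\mathcal V\cap(\mathcal I+p\mathcal D[\tau])$ form a downward directed family of finite-dimensional $\mathbb K$-spaces, so there is a least one. Let $v$ belong to it. Its class $\bar v$ in $\mathcal M=\mathcal D[\tau]/\mathcal I$ lies in $p\mathcal M$ for every nonzero $p\in\mathbb Q[\tau]$. We must show that $v=0$.

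Set $R=\mathbb K[\tau]$ and filter $\mathcal M$ by the order of differentiation. The associated graded module is a quotient of a commutative polynomial ring over $R$. By (T1) it becomes free over some $R'=R[1/\gamma]$. Its homogeneous components are then free as well, because $R'$ is a principal ideal domain. Thus the filtration of $R'\otimes_R\mathcal M$ splits, and this module is free.

In a basis, the coordinates of $\bar v$ are divisible by $\tau-c$ for every $c\in\mathbb Q$. Infinitely many of these factors are distinct primes of $R'$, so the coordinates vanish. Consequently a power of $\gamma$ annihilates $\bar v$. Clearing denominators and extracting the common factor, we obtain
$$
p_0\,g\,\bar v=0,\qquad 0\ne p_0\in\mathbb Q[\tau],\quad g\text{ primitive}.
$$

The elements of $\mathcal M$ annihilated by some nonzero member of $\mathbb Q[\tau]$ form a submodule $\mathcal M_0$, since $\mathbb Q[\tau]$ is central. By (T3) it is finitely generated, so a single nonzero $p_1\in\mathbb Q[\tau]$ annihilates it. Write $g\bar v=p_1m$. Then $p_0p_1m=0$, so $m\in\mathcal M_0$ and $g\bar v=0$. By (c), $v=0$.

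*(b) implies (a).* Let $\nu=\deg p$. The $\mathcal D$-module $\mathcal D[\tau]/p\mathcal D[\tau]$ has the basis $1,\tau,\dots,\tau^{\nu-1}$, which we identify with unknown functions $\psi_0,\dots,\psi_{\nu-1}$. The image of $\mathcal I$ consists of the differential consequences of
$$
\partial_{x_a}(f_0\psi-A_p\psi)=0,\qquad\partial_{x_a}(f_j\psi)=0,\tag{4}
$$
where $A_p$ is the companion matrix of $p$.

Condition (b) says that the $\partial_{x_a}\psi_0$ are linearly independent modulo these consequences. By (T2), at any point outside a proper algebraic set, (4) has an analytic solution with any prescribed value of $\partial\psi_0/\partial x$. Stack $n_x$ solutions with independent values of this gradient to form $\phi$. Then (i) holds on a small box. By (4), the left side of (2) minus $\operatorname{diag}(A_p,\dots,A_p)\phi$ is independent of $x$, and it defines $h$. ∎

### 2.3 Case of the state-affine form

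**Proposition 2.** From a polynomial $P\in\mathbb Z[n_1,\dots,n_r]$ of degree at most $d$, with $r\geq 1$, one can compute a polynomial system $\Sigma_P$ of the form (1) with the following properties.

(i) Its dimensions depend only on $r$ and $d$, and its coefficients are polynomials in those of $P$. A subvector $\zeta$ of $y$ satisfies $\dot\zeta=x+u_\zeta$, where $u_\zeta$ is a subvector of $u$. In particular, $\Sigma_P$ is observable for every input.

(ii) If $P$ has a zero in $\mathbb N^r$, then Assumption 1 holds globally with $\phi$ and $A$ polynomial, $h=0$, and with $x$ and $y$ among the components of $\phi$.

(iii) If Assumption 1 holds on some box with dimension $n_z$, then $P$ has a zero in $\{0,\dots,n_z\}^r$.

The proof occupies Section 4.

### 2.4 Main result

**Theorem 1.** Consider polynomial systems (1).

(i) There is an algorithm that decides whether Assumption 1 holds with a constant matrix $A$. The same is true for $A=0$.

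(ii) For every recursively enumerable set $\mathcal S\subset\mathbb N$ there is a family $\Sigma_a$, $a\in\mathbb N$, of uniformly observable polynomial systems, of fixed dimensions and polynomial in $a$, with the following property. Assumption 1 holds globally if $a\in\mathcal S$, and holds on no box if $a\notin\mathcal S$.

(iii) No algorithm decides Assumption 1, in either its local or its global form. When it holds, the least admissible $n_z$ has no computable upper bound in terms of the system.

**Proof.** By (T3), condition (b) of Proposition 1 can be checked for each given $p$, and $gv\in\mathcal I$ can be checked for each given pair $(g,v)$. Search in parallel for a polynomial verifying (b) and a pair violating (c). Exactly one search succeeds. For $A=0$ only $p=\tau$ is tested. This proves (i).

By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is an integer polynomial $P(a,n)$ such that $a\in\mathcal S$ if and only if $P(a,\cdot)$ has a zero in $\mathbb N^r$. Proposition 2 gives (ii).

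Taking $\mathcal S$ undecidable gives the first claim of (iii). By Proposition 2(iii), a computable bound on $n_z$ would reduce membership in $\mathcal S$ to a finite search, which proves the second. ∎

## 3. Discussion

**R1** The classical immersion problem asks for (2) together with $y=C\phi$, for a constant matrix $C$, and does not require injectivity. For $\Sigma_P$, differentiating $\zeta$ with $u=0$ then expresses $x$ as a function of $(\phi,y)$, so injectivity is automatic. Conversely, the map in Proposition 2(ii) satisfies $y=C\phi$, which by (3) is a linear regression. Hence this immersion problem is undecidable too. The same holds for every requirement lying between Assumption 1 and the conclusion of Proposition 2(ii).

**R2** Theorem 1 rules out any terminating test for the state-affine class, such as a finite sequence of rank and bracket computations. For example, there is a family $\Sigma_a$ that can be immersed exactly when $a$ is prime.

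**R3** The proof of Proposition 2(iii) uses only differences of (2) at different values of $u$. It therefore remains valid if $\phi$, $A$ and $h$ also depend on time. A single input suffices if it may enter polynomially: put $u_j=u^j$ and separate the fields $f_j$ by interpolation in $u$.

**R4** For a *given* matrix $A$, and in particular for $A=0$, the test is an application of classical elimination theory. The new point in Proposition 1 is that neither $A$ nor its size is given. The factor $g$ in (c) has a simple meaning. For $\dot x=yx+u$, $\dot y=0$, one finds $(y-\tau)\partial_x\in\mathcal I$, which exhibits a nonconstant eigenvalue.

**R5** Proposition 1 is local. It does not decide solvability on the whole space or at a prescribed singular point, and it does not impose stability of $A$. Theorem 1 concerns the form (2), and does not cover maps $\phi$ that depend on the state of a further nonlinear filter. Convergence of the estimate of $\theta$ is a separate matter, which requires excitation conditions [1, 3].

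**R6** Hilbert's tenth problem was applied to differential equations in [19, 20], and monomials encode counter machines in [21]. Here the differential equation is not given, since $A$ and $n_z$ are unknown. Moreover, products of solutions of (2) generate new solutions, so a simulated computation can always be superposed with others. We make superposition harmless by computing with moment vectors. Points on a parabola serve a related purpose in Monniaux's work on polyhedral invariants [22].

## 4. Proof of Proposition 2

We first turn $P$ into a program with registers, and then turn the program into a control system.

### 4.1 The program

Let $\Lambda$ be the lattice of integer-valued linear forms on the integer polynomials in $n_1,\dots,n_r$ of degree at most $2d$. We use the basis dual to the monomials. Let $\delta_n\in\Lambda$ be evaluation at $n$. Let $S_i:\Lambda\to\Lambda$ be the transpose of the shift $n_i\mapsto n_i+1$, so that $S_i\delta_n=\delta_{n+\mathbf 1_i}$. Throughout, $\mathbf 1$ with a subscript denotes a unit vector.

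The program is a directed multigraph. Its vertex set $Q$ consists of
$$
\mathsf{in},\quad\mathsf h_0,\dots,\mathsf h_r,\quad\mathsf a_1,\dots,\mathsf a_{r+1},\quad\mathsf b_1,\dots,\mathsf b_r,\quad\mathsf b_{r+1}=\mathsf{out}.
$$
It has registers $R_0,\dots,R_r,R_1',\dots,R_r'\in\Lambda$ and $T\in\mathbb Z^2$. The edge set $E$ is listed below. Here $1\le i\le r$ and $0\le l\le r$, and a row containing $\mu$ gives one edge for each basis vector $\mu$ of $\Lambda$ and one for its negative.

| Edge | Effect on the registers |
|---|---|
| $\mathsf{in}\to\mathsf a_{r+1}$ | add $(1,0)$ to $T$ |
| $\mathsf a_{r+1}\to\mathsf a_{r+1}$ | add $\mu$ to $R_r$, subtract $(\mu(1),\mu(P^2))$ from $T$ |
| $\mathsf a_i\to\mathsf a_i$ | subtract $\mu$ from $R_i$, add $\mu$ to $R_{i-1}$ |
| $\mathsf a_i\to\mathsf a_i$ | subtract $S_i\mu$ from $R_i$, add $\mu$ to $R_i'$ |
| $\mathsf b_i\to\mathsf b_i$ | subtract $\mu$ from $R_i'$, add $\mu$ to $R_i$ |
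| $\mathsf h_0\to\mathsf h_0$ | subtract $\delta_0$ from $R_0$ |
| $\mathsf h_i\to\mathsf a_i$, $\ \mathsf b_i\to\mathsf h_i$ | none |
| $\mathsf a_{l+1}\to\mathsf h_l$, $\ \mathsf h_l\to\mathsf b_{l+1}$ | none |

For $0\le i\le r$ put $Q_i=\{\mathsf h_0,\dots,\mathsf h_i,\mathsf a_1,\dots,\mathsf a_i,\mathsf b_1,\dots,\mathsf b_i\}$. Each register is *live* on a set of vertices:

- $T$ on $\{\mathsf a_{r+1}\}$, and $R_0$ on $\{\mathsf a_1,\mathsf h_0\}$;
- for $i\geq1$, $R_i$ on $\{\mathsf a_{i+1},\mathsf h_i,\mathsf a_i,\mathsf b_i\}$, and $R_i'$ on $Q_i\setminus\{\mathsf h_i\}$.

Let $J$ index the scalar components of all registers. Write $L_j$ for the live set of component $j$, $\ell_j(e)$ for its increment along the edge $e$, and $e^+$ for the target of $e$. By inspection,
$$
\ell_j(e)=0\quad\text{unless }e^+\in L_j.\tag{5}
$$
A *legal run* is a path from $\mathsf{in}$ to $\mathsf{out}$, started with zero registers, along which every register vanishes at the vertices where it is not live.

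**Lemma 1.** If $P$ has a zero $n\in\mathbb N^r$, there is a legal run.

**Proof.** At $\mathsf a_{r+1}$ load $R_r=\delta_n$. This makes $T=0$, and we move to $\mathsf h_r$. Suppose we are at $\mathsf h_i$, $i\ge1$, with $R_i=\delta_{n'}$ and all other registers zero. Go to $\mathsf a_i$.

If $n_i'>0$, empty $R_i$ while loading $R_i'=\delta_{n'-\mathbf 1_i}$. Pass through $\mathsf h_{i-1}$ to $\mathsf b_i$, move $R_i'$ into $R_i$ and return to $\mathsf h_i$. If $n_i'=0$, move $R_i$ into $R_{i-1}$ and go to $\mathsf h_{i-1}$.

We eventually reach $\mathsf h_0$ with $R_0=\delta_0$. Subtract $\delta_0$ and follow $\mathsf b_1,\mathsf h_1,\mathsf b_2,\dots,\mathsf{out}$. ∎

### 4.2 The system $\Sigma_P$

The unmeasured state $x$ has the coordinates
$$
x_q\ (q\in Q),\qquad x_e,\ c_e\ (e\in E),\qquad w_j\ (j\in J),\qquad s.
$$
The letter $\xi$ denotes any one of them. The measured state $y$ has the coordinates
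$$
y_{e,I}\ (e\in E,\ I\subset J),\qquad y_j\ (j\in J),\qquad\eta_\xi\ (\xi\ne s),\qquad\zeta_\xi\ (\text{all }\xi).
$$

An exponent vector $k=(k_\xi)$ is read as a configuration of the program. The exponents $k_q$ of $x_q$ and $k_e$ of $x_e$ count *tokens* on vertices and edges, and $k_{c_e}$ counts traversals of $e$. The linear forms
$$
\lambda_j(k)=\sum_e\ell_j(e)\,k_{c_e},\qquad\rho_j(k)=\sum_{q\in L_j}k_q+\sum_{e^+\in L_j}k_e
$$
give the value of component $j$ and the number of tokens for which it is live.

Put $D_\xi=\xi\partial_\xi$. For a linear form $\lambda(k)=\sum\lambda_\xi k_\xi$ put $D_\lambda=\sum\lambda_\xi D_\xi$. Let $w^I=\prod_{j\in I}w_j$, and let $\pi_q$ be the product of the $x_e$ over the edges leaving $q$. For $q\ne\mathsf{out}$, $e\in E$ and $j\in J$, define the polynomial vector fields
$$
\begin{aligned}
X_q&=\pi_q\partial_{x_q}-\sum_{e\text{ leaving }q}\ \sum_{I\subset J}\frac{\pi_q}{x_e}\,w^I\partial_{y_{e,I}},&\qquad X_e&=c_e\,x_{e^+}\partial_{x_e},\\
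X_j^0&=w_jD_{\lambda_j}-w_j^2\partial_{y_j},&X_j^-&=\partial_{w_j},\\
X_j^+&=w_j(D_{\rho_j}-D_{w_j}).
\end{aligned}\tag{6}
$$
The drift of $\Sigma_P$ is $f_0=\sum_\xi\xi\,\partial_{\zeta_\xi}$. Its input fields, each with its own input, are:

- **(F1)** $X+\sum_{\xi\ne s}(X\xi)\,\partial_{\eta_\xi}$, for each $X$ in (6);
- **(F2)** every $D_\xi$, the field $\partial_{x_{\mathsf{in}}}$, and the partial derivative with respect to each measured coordinate;
- **(F3)** $s\,x_{\mathsf{in}}\,\partial_{\eta_\xi}$, for each $\xi\ne s$.

The polynomial $P$ enters only through the numbers $\mu(P^2)$ in the forms $\lambda_j$. Claim (i) of Proposition 2 follows.

### 4.3 A zero of $P$ gives a global immersion

Let $q_0,e_1,q_1,\dots,e_{t_*},q_{t_*}$ be a legal run. Write $v_j(t)$ for the value of component $j$ after $t$ edges, and set
$$
C_t=c_{e_1}\cdots c_{e_t},\qquad J_t=\{j:q_t\in L_j\},\qquad\tilde w_t^I=\prod_{j\in I}\bigl(w_j+v_j(t)\,y_j\bigr),
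$$
with $C_0=1$. Legality and (5) give
$$
v_j(t)\ne0\ \Longrightarrow\ t<t_*\ \text{ and }\ j\in J_t\cap J_{t+1}.\tag{7}
$$

Let $\mathcal W$ be the $\mathbb Q[y]$-module generated by $1$ and the monomials
$$
C_t\,x_{q_t}w^I\quad(0\le t\le t_*),\qquad C_{t-1}\,x_{e_t}w^I\quad(1\le t\le t_*),\qquad I\subset J_t.
$$
By a triangular change of generators, it is also generated by $1$ and
$$
\beta_{t,I}=C_{t-1}x_{e_t}\tilde w_{t-1}^I,\qquad
\alpha_{t,I}=C_tx_{q_t}\tilde w_t^I+y_{e_{t+1},\,I\setminus J_{t+1}}\ \beta_{t+1,\,I\cap J_{t+1}},
$$
for $I\subset J_t$. The last term is omitted when $t=t_*$.

**Lemma 2.** The drift and all input fields map every $\alpha_{t,I}$ and $\beta_{t,I}$ into $\mathcal W$.

**Proof.** These polynomials do not depend on $\eta$ or $\zeta$, so it suffices to consider the fields (6) and (F2).

The fields (F2), $X_e$ and $X_j^-$ preserve $\mathcal W$, as one sees on the monomials. So does $X_j^+$, which multiplies a generating monomial by $w_j$ if $j\in J_t\setminus I$ and annihilates it otherwise.

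The field $X_q$ annihilates every $\beta_{t,I}$, and every $\alpha_{t,I}$ with $q_t\ne q$. If $q_t=q$, then (7) gives
$$
X_q\alpha_{t,I}=\pi_qC_t\bigl(\tilde w_t^I-w^{I\setminus J_{t+1}}\,\tilde w_t^{I\cap J_{t+1}}\bigr)=0.
$$

Finally, $X_j^0$ annihilates the $y_{e,I}$. Let $b$ be $C_tx_{q_t}$ or $C_tx_{e_{t+1}}$, and let $v=v_j(t)$. Since $D_{\lambda_j}b=vb$,
$$
X_j^0(b\,\tilde w_t^I)=
\begin{cases}
v\,w_j\,b\,\tilde w_t^I,&j\notin I,\\
v^2y_j\,w_j\,b\,\tilde w_t^{I\setminus\{j\}},&j\in I.
\end{cases}
$$
If $v\ne0$, then $j\in J_t\cap J_{t+1}$ by (7). Hence the image of each term of $\alpha_{t,I}$ and $\beta_{t+1,I}$ lies in $\mathcal W$. ∎

Call a finite list of polynomials *closed* if the drift and all input fields map its members into the $\mathbb Q[y]$-module that it generates. A closed list solves (2) with $A$ polynomial and $h=0$.

Put $\omega_\xi=\eta_\xi-\xi$ for $\xi\ne s$. We claim that the list
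$$
1,\quad s,\quad s\alpha_{t,I},\quad s\beta_{t,I},\quad\omega_\xi\tag{8}
$$
is closed. Since every field maps $s$ to $0$ or $s$, Lemma 2 leaves only the $\omega_\xi$ to check. The drift and (F1) annihilate them. The fields (F2) give constants or $-\xi=\omega_\xi-\eta_\xi$. The fields (F3) give $0$ or $s\,x_{\mathsf{in}}$, and $x_{\mathsf{in}}\in\mathcal W$.

The module generated by (8) contains $1$ and every coordinate of $x$. Let $d_*$ bound the degrees of the fields of $\Sigma_P$. The products of $d_*$ members of (8) form a closed list, by the Leibniz rule. Its module contains every polynomial of degree at most $d_*$ in $x$. It therefore remains closed when all coordinates of $x$ and $y$ are appended. Taking this list as $\phi$ proves claim (ii).

### 4.4 A local solution gives a finite set of configurations

Suppose that Assumption 1 holds. Shrink $\mathcal B_x$ so that it misses the coordinate hyperplanes, and fix $y^0\in\mathcal B_y$. Let $\Psi$ be the complex span of $1$ and the components of $\phi$, and put
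$$
V=\{\psi(\cdot,y^0):\psi\in\Psi\},\qquad\dim V\le n_z+1.
$$
Subtracting (2) at $u=0$ from (2) at a unit vector gives
$$
(Y\psi)(\cdot,y^0)\in V\qquad\text{for all }\psi\in\Psi\text{ and all input fields }Y.\tag{9}
$$
By (F2), the space $V$ is invariant under the $D_\xi$ and $\partial_{x_{\mathsf{in}}}$. It also contains, at $y^0$, the derivative of each $\psi\in\Psi$ with respect to each measured coordinate.

For $k\in\mathbb C^{n_x}$, let $\mathcal F_k$ consist of the smooth complex functions on $\mathcal B_x$ that are annihilated by a power of $D_\xi-k_\xi$ for every $\xi$. We use three elementary properties:

- the sum of the spaces $\mathcal F_k$ is direct;
- multiplication by $x^\gamma$, $\gamma\in\mathbb Z^{n_x}$, maps $\mathcal F_k$ bijectively onto $\mathcal F_{k+\gamma}$;
- $D_\lambda$ preserves $\mathcal F_k$, and is injective on it if $\lambda(k)\ne0$.

Since the $D_\xi$ commute, $V$ is the direct sum of the spaces $V\cap\mathcal F_k$. Let $K$ be the set of $k$ for which this space is nonzero. Then $|K|\le n_z+1$.

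If $k\in K$ and $k_{\mathsf{in}}\ne0$, applying $\partial_{x_{\mathsf{in}}}$ shows that $k-\mathbf 1_{\mathsf{in}}\in K$. As $K$ is finite, $k_{\mathsf{in}}\in\mathbb N$ for all $k\in K$. If all these exponents were zero, $\partial_{x_{\mathsf{in}}}$ would annihilate $V$, contradicting the injectivity of $\phi(\cdot,y^0)$.

We can thus choose a number $\sigma$ of largest real part in $\{k_s:k\in K,\ k_{\mathsf{in}}\ge1\}$. Put
$$
K_\sigma=\{k\in K:k_s=\sigma\}.
$$

**Lemma 3.** Write a field in (6) as $X=x^\gamma D_\lambda-\sum_lx^{\gamma_l}\partial_{y_l}$, where the sum may be empty. If $k\in K_\sigma$ and $\lambda(k)\ne0$, then $K_\sigma$ contains $k+\gamma$ or one of the vectors $k+\gamma-\gamma_l$.

**Proof.** Let $\psi\in\Psi$ and $v'=\partial_{\eta_\xi}\psi(\cdot,y^0)$. By (9), both $v'$ and $s\,x_{\mathsf{in}}v'$ belong to $V$. A nonzero component of $v'$ with exponent $k'\in K_\sigma$ would give $k'+\mathbf 1_s+\mathbf 1_{\mathsf{in}}\in K$, contrary to the choice of $\sigma$. So $v'$ has no component with $s$-exponent $\sigma$. Neither does $(X\xi)v'$, because the fields (6) do not involve $s$.

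Now choose $\psi$ with $0\ne v=\psi(\cdot,y^0)\in\mathcal F_k$. Apply (9) to the field (F1) associated with $X$, and take the component in $\mathcal F_{k+\gamma}$. The derivatives with respect to $\eta$ contribute nothing. Hence
$$
0\ne x^\gamma D_\lambda v\ \in\ (V\cap\mathcal F_{k+\gamma})+\sum_lx^{\gamma_l}\,(V\cap\mathcal F_{k+\gamma-\gamma_l}).
$$
One of the spaces on the right is nonzero, and the corresponding exponent has $s$-entry $\sigma$. ∎

Applied to $X_q$ and $X_e$, Lemma 3 provides two moves that stay in $K_\sigma$.

- **(M1)** If $k_q\ne0$ and $q\ne\mathsf{out}$, remove one token from $q$ and add one to each edge in some nonempty set of edges leaving $q$. Apart from this, only exponents of $w$ may change. We have no control over which set occurs.
- **(M2)** If $k_e\ne0$, move one token from $e$ to $e^+$ and increase $k_{c_e}$ by one. We say that $e$ is *traversed*. Each $\lambda_j$ increases by $\ell_j(e)$.

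For $X_j^-$, the lemma lowers $k_{w_j}$ by one whenever it is nonzero. For $X_j^+$, it lowers $\rho_j(k)-k_{w_j}$ by one whenever this is nonzero. None of these four steps can be repeated forever in a finite set. Therefore, on $K_\sigma$,
$$
k_q\ (q\ne\mathsf{out}),\qquad k_e,\qquad k_{w_j},\qquad\rho_j(k)-k_{w_j}\qquad\text{all belong to }\mathbb N.\tag{10}
$$
If $\rho_j(k)=0$, then (10) excludes both vectors $k\pm\mathbf 1_{w_j}$ from $K_\sigma$. Lemma 3 applied to $X_j^0$ now yields the zero test
$$
k\in K_\sigma,\quad\rho_j(k)=0\quad\Longrightarrow\quad\lambda_j(k)=0.\tag{11}
$$
In words, a register vanishes whenever it is live for no token.

### 4.5 The configurations give a zero of $P$

Denote by $R_i(k)$, $R_i'(k)$ and $T(k)$ the register values given by the $\lambda_j(k)$.

To *drain* a set $Z\subset Q\setminus\{\mathsf{out}\}$, apply (M2) whenever an edge carries a token, and otherwise apply (M1) at an occupied vertex of $Z$. Every move (M1) is followed by a traversal, which increases $\sum_ek_{c_e}$ by one. Since $K_\sigma$ is finite, the process ends, with no tokens on the edges or in $Z$. If the edges were empty at the start, only edges leaving vertices of $Z$ are traversed.

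Call $k\in K_\sigma$ *$i$-ready* if it has no tokens on the edges and none in $(Q_i\cup\{\mathsf a_{i+1}\})\setminus\{\mathsf h_i\}$.

**Lemma 4.** If $k$ is $i$-ready, then $R_i(k)$ is a finite, possibly empty, sum of forms $\delta_n$ with $n\in\{0,\dots,n_z\}^i\times\{0\}^{r-i}$.

**Proof.** For $i=0$, drain $\{\mathsf h_0\}$. This subtracts a nonnegative integer multiple of $\delta_0$ from $R_0$, and the result is zero by (11).

Let $i\ge1$ and assume the claim for $i-1$. By (11), $R_{i-1}(k)=R_i'(k)=0$. If $\mathsf h_i$ is empty, then $R_i(k)=0$ as well.

Otherwise drain $\{\mathsf h_i,\mathsf a_i\}$, obtaining $k^1$. The moved tokens end at $\mathsf h_{i-1}$ or $\mathsf b_{i+1}$. Thus $k^1$ is $(i-1)$-ready, and $R_i(k^1)=0$ by (11). The traversed edges preserve $R_i+R_{i-1}+S_iR_i'$, so
$$
R_i(k)=R_{i-1}(k^1)+S_iR_i'(k^1).
$$

Next drain $Q_{i-1}\cup\{\mathsf b_i\}$, obtaining $k^2$. The only exit from this set leads to $\mathsf h_i$, so $k^2$ is $i$-ready and $R_i'(k^2)=0$. The traversed edges preserve $R_i+R_i'$, so $R_i(k^2)=R_i'(k^1)$. Consequently
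$$
R_i(k)=R_{i-1}(k^1)+S_iR_i(k^2).\tag{12}
$$

Repeat the argument from $k^2$. Each round increases $\sum_ek_{c_e}$, so the successive $i$-ready configurations are distinct. After at most $|K|-1\le n_z$ rounds, $\mathsf h_i$ is empty and $R_i=0$. Iterating (12) gives $R_i(k)=\sum_{l<n_z}S_i^l\nu_l$, where each $\nu_l$ is zero or is the value of $R_{i-1}$ at an $(i-1)$-ready configuration. The induction hypothesis finishes the proof. ∎

Take $k\in K_\sigma$ with $N=k_{\mathsf{in}}\ge1$, and drain $Q\setminus\{\mathsf{in},\mathsf{out}\}$. The $N$ tokens at $\mathsf{in}$ remain there, and all registers vanish by (11).

Now drain $\{\mathsf{in},\mathsf a_{r+1}\}$. The only edge leaving $\mathsf{in}$ is traversed exactly $N$ times. All other traversed edges preserve the sum of $T$ and the pair of values of the form $R_r$ at $1$ and $P^2$. The final configuration $k^*$ is $r$-ready, and $T(k^*)=0$ by (11). Hence $\mu^*=R_r(k^*)$ satisfies
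$$
\mu^*(1)=N,\qquad\mu^*(P^2)=0.
$$
By Lemma 4, $\mu^*$ is a sum of $N\ge1$ evaluations at points of $\{0,\dots,n_z\}^r$. The values of $P^2$ at these points add up to zero, so each point is a zero of $P$. This proves claim (iii) and completes the proof of Proposition 2. ∎

## 5. Application to Mechanical Systems

The difference between the two classes of Theorem 1 already appears in speed observation. Consider
$$
\dot y=M^{-1}(y)x,\qquad\dot x=-\nabla_y\mathcal K(x,y)+F(y,u),\qquad\mathcal K=\tfrac12x^\top M^{-1}(y)x.\tag{13}
$$
Here $y\in\mathbb R^2$ is the measured position, $x\in\mathbb R^2$ is the momentum, and $M$ is smooth and positive definite. The smooth force $F$, affine in $u$, collects the potential and input terms.

The design in [1] requires (13) to be partially linearizable in the sense of [23], a property governed by the Killing fields of $M$ [24]. Adding the kinetic energy as a third coordinate removes this restriction. The underlying identity is the classical one for conformal Killing fields, whose momenta have a Poisson bracket with $\mathcal K$ proportional to $\mathcal K$; see, for instance, [25].

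**Proposition 3.** Consider the system (13).

(i) Assumption 1 holds globally with $n_z=3$, and $\dot y$ is affine in the parameter $\theta$ of (3).

(ii) Suppose $F=u+F_0(y)$. If Assumption 1 holds with a constant matrix $A$, of any size, then the metric $M$ has constant Gaussian curvature on $\mathcal B_y$.

**Proof.** By the uniformization theorem, every smooth metric on $\mathbb R^2$ is conformally equivalent to the Euclidean plane or disc. So there are global coordinates $\varrho(y)$, with Jacobian $\mathcal J(y)$, and a function $\kappa(y)>0$ such that $M=\kappa^{-1}\mathcal J^\top\mathcal J$.

The momentum conjugate to $\varrho$ is $\bar x=\mathcal J^{-\top}x$, and $\mathcal K=\frac\kappa2|\bar x|^2$. Hamilton's equations in these coordinates and the power balance $\dot{\mathcal K}=F^\top\dot y$ give, for $z=\operatorname{col}(\bar x,\mathcal K)$,
$$
\dot z=\begin{bmatrix}0&-\mathcal J^{-\top}\nabla_y\log\kappa\\ \kappa F^\top\mathcal J^{-1}&0\end{bmatrix}z+\begin{bmatrix}\mathcal J^{-\top}F\\0\end{bmatrix}.
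$$
Moreover, $x=\mathcal J^\top\bar x$ and $\dot y=\kappa\mathcal J^{-1}[\,I_2\ \ 0\,](\chi+\Phi\theta)$. This proves (i).

For (ii), the dependence of (2) on $u$ shows that $\partial\phi/\partial x$ is independent of $x$. Thus $\phi=\mathcal T^\top(y)x+\phi_0(y)$, and $\mathcal T$ has rank two by injectivity. The terms of (2) that are quadratic in $x$ say that each entry of $\mathcal T^\top x$ Poisson commutes with $\mathcal K$. The columns of $\mathcal T$ are therefore Killing fields that span the tangent plane. The curvature is constant along each of them, hence on $\mathcal B_y$. ∎

When $M=(m_{ij})$ depends only on $y_2$, as for the two-link arm and the Furuta pendulum, completing the square gives the transformation explicitly:
$$
\kappa=\frac1{m_{11}},\qquad\mathcal J=\begin{bmatrix}1&m_{12}/m_{11}\\0&\sqrt{\det M}/m_{11}\end{bmatrix}.
$$

## 6. Conclusions

For polynomial systems, the local transformability condition of PEBO can be decided when the matrix $A$ is constant, although its size and spectrum are unknown. It cannot be decided when $A$ depends on the measured signals. A characterization of the state-affine class that is to be checked by an algorithm must therefore be restricted to systems with additional structure. Mechanical systems with two degrees of freedom form one such family, and on $\mathbb R^2$ the transformation always exists.

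The following questions are not answered here.

- Is the state-affine problem decidable for a single output?
- Is it decidable for mechanical systems with three or more degrees of freedom?
- Does Proposition 2 extend to re-parametrizations produced by arbitrary nonlinear filters?
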